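# The Price of Outperforming the Base Algorithm: Sharp Limits on Mixtures of Learning Systems in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive experts of Gokcesu and Gokcesu turn a learning system with static regret $KT^{1-\alpha}$ into one with regret $O(KC^\alpha T^{1-\alpha})$ against $C$ segments, using $O(\log T)$ calls per round. They present this rate as the best obtainable from the base system, even a sub-optimal one. We determine when this is true. For general losses, no finite number of calls improves the rate. For binary classification with $\alpha<1/2$, it can always be improved, and we find the price. With $M$ calls per round and large $K$, the best regret, when below $T$, has order

$$\sqrt{DCT}+\min\{KC^\alpha T^{1-\alpha},\,TM^{-1/D}\},\qquad D=K^{1/\alpha}\min_{b\in\{1,2,\dots\}}\frac{(b+1)^{1/\alpha-1}}{b}.$$

Apart from constants, the upper and lower bounds differ only by a factor $\log T$ in $M$ and a factor $1-O(1/K)$ in its exponent. Hence, logarithmic complexity attains the known rate, while any gain beyond a constant factor needs roughly $(T/C)^{\alpha D}$ calls per round. The lower bound allows cloning, replaying, reordering and relabeling.

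## I. Introduction

### A. Motivation

A common way to learn in a changing environment is to merge copies of a system designed for a static one. Gokcesu and Gokcesu [1] do this recursively and obtain regret $O(C^\alpha T^{1-\alpha})$ from static regret $O(T^{1-\alpha})$. In their Section II-D, they identify this as the best performance achievable with the base algorithm, whether or not that algorithm is itself optimal. The supporting calculation is an upper bound for a learner that restarts at the true change times.

If the base algorithm is minimax optimal, concatenating hard instances gives the converse. Otherwise, the question remains. Suppose we own a system with regret $T^{2/3}$ for a problem that admits $\sqrt T$. Can a mixture of its copies beat the exponent $2/3$, and at what complexity?

### B. Ways of Using a Base Algorithm

*1) Restarting:* Tracking methods feed intervals of the data to their copies. Pasteris et al. [2] show that a recursive mixture is optimal for all segmentations simultaneously in online convex optimization. The works [3], [4] trade regret against the number of copies. None of these improves on the exponent of the base algorithm.

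*2) Boosting:* Online agnostic boosting [5] removes a multiplicative weakness of the base algorithm. Its additive regret remains in the final bound.

*3) Guessing labels:* In binary classification, one can round the base predictions and update only on errors. This gives mistake bound $d=(2K)^{1/\alpha}$ in the sense of Littlestone [6], since $n$ errors imply $n/2\le Kn^{1-\alpha}$. Ben-David, Pál and Shalev-Shwartz [7] guess the error times and reach regret $O(\sqrt{dT\log T})$ with about $T^d$ experts. Alon et al. [8] remove the logarithm by chaining randomized covers, whose size at accuracy $\epsilon$ is $(1/\epsilon)^{O(d)}$.

### C. Known Lower Bounds

Hazan and Koren [9] prove that an offline optimization oracle does not make online learning efficient. Attias, Hanneke and Ramaswami [10] show that $o(\sqrt T)$ optimization calls in total cannot give regret $O(\sqrt T)$, even at Littlestone dimension one. These oracles only have to fit past data. A base algorithm must predict well on every sequence, including sequences designed to extract information from it. We know of no earlier lower bound on the cost of improving its regret exponent.

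### D. Contributions and Techniques

Our main result is the trade-off in the abstract, including the constant in $D$. This constant satisfies $D\le d/2$, so the mistake bound above does not describe the cost. For base regret $KT^{2/3}$, we have $d=8K^3$ and $D=4K^3$. As $\alpha\to1/2$, the ratio $D/d$ tends to $1/4$.

Both directions come from one identity for a walk on the integers. Used to choose labels, the walk extracts information from any base algorithm. Used to choose predictions, it yields a base algorithm that withholds information for almost as long as possible.

Several tools are borrowed. Counting abstentions separately from errors follows [11]. Guessing errors among sampled rounds follows [7], [8]. Our merging step combines algorithmic chaining [12] with the Prod update [13]. The example in Section III is a rescaled version of the hidden chain of [9].

### E. Organization

*1) Preliminaries:* Section II defines the model and the exponent $D$.

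*2) General losses:* Section III confirms the claim of [1] in the worst case over losses.

*3) Improved algorithm:* Section IV beats the rate of [1] for every classification problem.

*4) Matching lower bound:* Section V shows that this complexity is necessary. Theorem 4 states the full trade-off.

*5) Conclusion:* Section VI lists what remains open.

## II. Preliminaries

Throughout, $0<\alpha<1/2$, $K\ge1$, $1\le C\le T$, and $T$ is a power of two. The constants $a,a_0,a_1,\dots$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$. We write $\operatorname{clip}$ for the projection onto $[0,1]$.

### A. Static and Dynamic Problems

At each time, the learner selects a belief, observes an outcome, and incurs a loss in $[0,1]$. The outcomes are fixed in advance. The *static regret* is the expected cumulative loss minus that of the best belief in a comparator class $H$. The *dynamic regret* compares instead with the best sequence from $H$ that has at most $C$ constant segments.

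In *classification*, an outcome consists of an instance $z\in[0,1]$ and a label $y\in\{0,1\}$. A belief is a function $x:[0,1]\to[0,1]$, and its loss $|x(z)-y|$ is the error probability of a randomized prediction. The class $H$ consists of binary functions. As usual, the instance is seen before predicting, and beliefs need not belong to $H$.

### B. Base Algorithm and Complexity

A *history* is a finite sequence of outcomes. A base algorithm $A$ maps each history $\sigma$ to a belief $A(\sigma)$.

**Assumption 1.** For every $n$ and every sequence of $n$ outcomes, the static regret of $A$ is at most $Kn^{1-\alpha}$.

**Definition 1.** A *reduction of complexity $M$* for classification is a randomized learner that knows $T,C,K,\alpha$, but accesses the problem only through at most $M$ calls per round. A call submits any history $\sigma$ and instance $z$, and returns $A(\sigma)(z)$. All other computation is free. We write $R^*(T,C,M)$ for the infimum, over such reductions, of the worst dynamic regret over all outcome sequences and all $(H,A)$ satisfying Assumption 1.

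A call has unit cost however long its history is, and the history may be invented. Running $M$ restarted copies is a special case.

### C. The Recursive Experts

We need the guarantee of [1] with an additional linear term.

**Lemma 1** ([1]). Let $\beta\in\{\alpha,1/2\}$ and $B\ge1$. Suppose that for each horizon $n$ we have a learner with static regret at most $Bn^{1-\beta}+\epsilon n$. Running $\log_2(2T)$ such learners at a time gives dynamic regret $O(BC^\beta T^{1-\beta})+\epsilon T$.

*Proof.* On each dyadic block of length $n$, merge a fresh learner with the recursive solution on the two halves. Exponential weights for two experts adds at most $\sqrt n$ to the loss of the better one [14].

Starting from the root, descend into both halves whenever the comparator is not constant on a block. At depth $i$, at most $\min\{2^i,2C\}$ blocks are visited. The terminal blocks partition the horizon. Hence, the regret is at most

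$$\epsilon T+(B+1)\sum_{i\ge0}\min\{2^i,2C\}(2^{-i}T)^{1-\beta}.$$

The terms decrease geometrically on both sides of $2^i=2C$, which gives the bound. ∎

### D. The Critical Exponent

Define

$$\kappa=\min_{s\in\{1,2,\dots\}}\frac{(s+1)^{1/\alpha-1}}{s},\qquad D=\kappa K^{1/\alpha},$$

and let $b$ attain the minimum. Since $\alpha<1/2$, a minimizer exists and $\kappa\ge1$.

For a slope $\theta>0$, an integer $s$ and $w\in\{0,1\}$, let

$$\Phi_w(s)=ws-\theta s(s+1).$$

On the integers, $\Phi_0\le0$. Also, $\Phi_1(s)\le0$ for $s\le0$, and $\Phi_1(s)\le1/(4\theta)$ for all $s$.

On a label $y$, the regret of a prediction $p\in[0,1]$ against $w$ is $|p-y|-|w-y|=(2y-1)(w-p)$. Substituting $y=0$ and $y=1$ verifies the identity

$$(2y-1)\big(w-(2s+1)\theta\big)=\theta+\Phi_w(s+2y-1)-\Phi_w(s).\tag{1}$$

We compare $\Phi_1$ with the intercept of the tangent of slope $\theta$ to the regret curve:

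$$\phi(\theta)=\max_{x\ge0}\,(Kx^{1-\alpha}-\theta x)=\alpha K^{1/\alpha}\Big(\frac{1-\alpha}{\theta}\Big)^{1/\alpha-1}.\tag{2}$$

**Lemma 2.** For every $\theta>0$ and integer $s$, we have $D\,\Phi_1(s)\le\phi(\theta)$. Equality holds at $s=b$ and $\theta=(1-\alpha)/(b+1)$, where $\Phi_1(b)=\alpha b$.

*Proof.* Put $u=\theta(s+1)$. We may assume $s\ge1$ and $u<1$, since otherwise $\Phi_1(s)\le0$. Then

$$\frac{\phi(\theta)}{\Phi_1(s)}=K^{1/\alpha}\cdot\frac{(s+1)^{1/\alpha-1}}{s}\cdot\frac{\alpha(1-\alpha)^{1/\alpha-1}}{(1-u)\,u^{1/\alpha-1}}.$$

The middle factor has minimum $\kappa$ at $s=b$. The last has minimum $1$ at $u=1-\alpha$. ∎

## III. An Any-Complexity Lower Bound for General Losses

We first consider the setting of [1], where the losses are arbitrary and $H$ contains all beliefs. In this section, the base algorithm returns a finitely supported distribution over beliefs. A reduction may call it, and evaluate the loss, any finite number of times.

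### A. A Hidden Chain

Split the horizon into $C$ segments of length at most $L=\lceil T/C\rceil$, and set $\Delta=\min\{1,K/(4L^\alpha)\}$. Both beliefs and outcomes are points of $[0,1]$.

Draw outcomes $\omega_1,\dots,\omega_T$ and beliefs $u_1,\dots,u_T$ independently and uniformly. The loss of $u_t$ on $\omega_s$ is zero if $s\le t$ and both times lie in the same segment. Every other loss is $\Delta$.

The base algorithm has one adviser per segment. The adviser proposes $u_t$ for the largest $t$ in its segment such that $\omega_t$ occurs in the history. If there is no such $t$, it proposes $0$. The advisers are weighted by online gradient descent on the simplex.

### B. Performance Analysis

**Theorem 1.** For every reduction, there are a problem and a base algorithm satisfying Assumption 1 on which its dynamic regret is at least $\min\{T,KC^\alpha T^{1-\alpha}/6\}$. A learner that knows the problem can guarantee $O(\sqrt{CT})$.

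*Proof.* Online gradient descent has regret at most $\frac32G\delta\sqrt n$ for gradient norm $G$ and diameter $\delta$ [15]. In each round, at most one adviser has loss different from $\Delta$. Thus, the regret against the advisers is at most $3\Delta\sqrt n$.

An adviser is worse than a belief $u_t$ of its segment only when its largest index increases. This happens at most $\min\{n,L\}\le L^\alpha n^{1-\alpha}$ times. The remaining beliefs always have loss $\Delta$. The static regret is therefore at most $4\Delta L^\alpha n^{1-\alpha}$, so Assumption 1 holds.

Replacing each adviser by the last belief of its segment gives static regret $3\sqrt n$. Lemma 1 then gives $O(\sqrt{CT})$.

Now present $\omega_1,\dots,\omega_T$ and fix $t$. Consider the run in which all $u_s,\omega_s$ with $s\ge t$ are treated as ordinary points. Through its $t$-th selection, this run is independent of those points and names finitely many points. Almost surely it names none of them, so it coincides with the real run. The reduction thus loses $\Delta$ in every round, while the last belief of each segment loses nothing on that segment. Finally, $4L^\alpha\le6(T/C)^\alpha$. ∎

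Thus, the claim of [1] holds in the worst case over losses. However, this example relies on loss differences so small that the base algorithm may ignore them. In classification, a reduction can magnify small differences by changing the labels.

## IV. A Polynomial-Complexity Algorithm for Classification

In this section, set

$$\theta=\frac{1-\alpha}{b+1},\qquad U=\Big\lfloor\big((K+b)/\theta\big)^{1/\alpha}\Big\rfloor=O(D).$$

### A. Probing the Base Algorithm

A probe shows one instance repeatedly and chooses each label against the current prediction. We write $\oplus$ for addition modulo two.

> **Algorithm 1: Probe.** Inputs: history $\sigma$, instance $z$, bit $v$.
>
> 1. Set $s=0$.
> 2. While $-1<s<b$:
>    - Compute $p=|A(\sigma)(z)-v|$.
>    - Set $y=1$ if $p<(2s+1)\theta$, and $y=0$ otherwise.
>    - Append $(z,y\oplus v)$ to $\sigma$, and add $2y-1$ to $s$.
> 3. Return the extended history and $s$.

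Given a state $\sigma$ and an instance $z$, we run the probe from $\sigma$ for both values of $v$. Let $\sigma^0,\sigma^1$ be the returned histories. There are two cases.

- If a probe ends at $b$, we *commit* to its bit $v$, taking $v=0$ if both do. We may then keep the state, or make a *correction* by moving to $\sigma^v$. The correction is *valid* for $h\in H$ if $h(z)\ne v$.
- If both probes end at $-1$, we *abstain*. A *resolution* with bit $v$ moves to $\sigma^v$. It is *valid* for $h$ if $h(z)=v$.

We do not know $h$, so we must guess the valid moves. A resolution costs one guessed bit. A correction is more expensive, because we must guess when to make it.

### B. Hyper-Experts

Fix a horizon $n$ and an accuracy $\delta\in[D/n,1]$. Draw a set $S$ that contains each round independently with probability $q=D/(\delta n)$. If $|S|>2D/\delta$, replace $S$ by the empty set. The pool $\mathcal E(\delta)$ has one hyper-expert for every $F\subseteq S$ with $|F|\le D$ and every string of $U$ bits.

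> **Algorithm 2: Hyper-Expert.** Start from the empty history. In round $t$:
>
> 1. Run both probes on $z_t$.
> 2. On a commitment to $v$, predict $v$. If $t\in F$, make the correction.
> 3. On an abstention, predict the next unused bit of the string and resolve with it.
>
> If a probe is about to extend a history of length $U$, retire and predict $0$ from then on.

Every move lengthens the state, so $U$ bits suffice. Each hyper-expert makes at most $2U$ calls per round.

### C. Chained Merging

Given $\epsilon\in(0,1]$ and $n\ge D$, let $J$ be the largest integer with $2^{-J}\ge\max\{\epsilon,D/n\}$. Put $\mathcal E_j=\mathcal E(2^{-j})$ for $0\le j\le J$. Let $\mathcal E_{-1}$ contain only the constant zero predictor. We write $e_t$ for the prediction of a hyper-expert $e$.

> **Algorithm 3: Chained Merging.** For $0\le j\le J$, give weight $1$ to each pair $(e,e')\in\mathcal E_j\times\mathcal E_{j-1}$, and set $\eta_j=\frac12\sqrt{2^jD/n}$. In round $t$:
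>
> 1. Let $u_{j,t}$ be the weighted mean of $e_t-e'_t$ at level $j$.
> 2. Predict $\operatorname{clip}(u_t)$, where $u_t=\sum_ju_{j,t}$.
> 3. Observe $y_t$ and set $g_t=\operatorname{sign}(u_t-y_t)$.
> 4. Multiply each weight at level $j$ by $1-\eta_jg_t(e_t-e'_t)$.

### D. Performance Analysis

*1) Number of corrections:*

**Lemma 3.** Fix $h\in H$. Any sequence of valid moves from the empty history contains at most $D$ corrections. From any state so reached, both probes end without exceeding history length $U$.

*Proof.* Let $\Psi(\sigma)$ be the regret of $A$ against $h$ along $\sigma$, minus $\theta|\sigma|$. By Assumption 1 and Lemma 2,

$$\Psi(\sigma)\le\phi(\theta)=\alpha bD.\tag{3}$$

Consider a probe with bit $v$, and put $w=h(z)\oplus v$. One step adds $(2y-1)(w-p)$ to the regret. By the choice of $y$, this is at least the left side of (1). Hence, when the counter is at $s$, the value of $\Psi$ has increased by at least $\Phi_w(s)$ since the probe began.

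A valid resolution therefore increases $\Psi$ by at least $\Phi_0(-1)=0$. A valid correction increases it by at least $\Phi_1(b)=\alpha b$. Since $\Psi$ starts at zero, (3) allows at most $D$ corrections.

Every state reached has $\Psi\ge0$, and $\Phi_w(s)\ge-b$ for $-1\le s\le b$. Thus, a history of length $k\ge1$ produced during a probe satisfies $\theta k-b\le Kk^{1-\alpha}$. This gives $\theta k\le(K+b)k^{1-\alpha}$, so $k\le U$. ∎

*2) Accuracy of the pool:*

**Lemma 4.** We have $|\mathcal E(\delta)|\le2^U(6/\delta)^D$. For every instance sequence and every $h\in H$,

$$\mathbb E\min_{e\in\mathcal E(\delta)}\sum_{t=1}^n|e_t-h(z_t)|\le2\delta n.$$

*Proof.* The number of sets $F$ is at most $(2/\delta)^D(1+\delta/2)^{|S|}\le(6/\delta)^D$.

Consider $S$ before its possible replacement. Follow the run that resolves each abstention with $h(z_t)$, and corrects a wrong commitment exactly when $t\in S$. All its moves are valid. Whether it commits wrongly at time $t$ depends only on earlier samples. By Lemma 3,

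$$q\,\mathbb E[\text{wrong commitments}]=\mathbb E[\text{corrections}]\le D.$$

So it disagrees with $h$ at most $\delta n$ times in expectation. It never retires, and it belongs to the pool unless $S$ is replaced. By Chebyshev's inequality, replacement has probability at most $1/(qn)\le\delta$. That event contributes at most $\delta n$. ∎

*3) Static regret:*

**Lemma 5.** For every $n$ and $\epsilon\in(0,1]$, static regret $O(\sqrt{Dn})+4\epsilon n$ is attainable with at most $(a/\epsilon)^D$ calls per round, for a constant $a$.

*Proof.* If $n<D$, any prediction has regret at most $n\le\sqrt{Dn}$. Otherwise, use Algorithm 3. Since $U=O(D)$, its number of calls per round is at most

$$\sum_{j=0}^J2U\,2^U(6\cdot2^j)^D\le(a/\epsilon)^D.$$

Fix $h\in H$. Let $e^j$ be the member of $\mathcal E_j$ with the fewest disagreements with $h$, and put $v_{j,t}=e^j_t-e^{j-1}_t$. Lemma 4 gives $\mathbb E\sum_tv_{j,t}^2\le6\cdot2^{-j}n$.

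At level $j$, round $t$ multiplies the total weight by $1-\eta_jg_tu_{j,t}$, and $\eta_j\le1/2$. Compare the final total with the weight of $(e^j,e^{j-1})$. Using $-x-x^2\le\ln(1-x)\le-x$ for $|x|\le1/2$, we get

$$\sum_tg_t(u_{j,t}-v_{j,t})\le\frac{\ln(|\mathcal E_j||\mathcal E_{j-1}|)}{\eta_j}+\eta_j\sum_tv_{j,t}^2.$$

The logarithm is $O((j+1)D)$. The right side thus has expectation $O((j+1)2^{-j/2}\sqrt{Dn})$, and these terms sum to $O(\sqrt{Dn})$.

Since $\sum_jv_{j,t}=e^J_t$, convexity gives

$$|\operatorname{clip}(u_t)-y_t|\le|u_t-y_t|\le|e^J_t-y_t|+\sum_jg_t(u_{j,t}-v_{j,t}).$$

Finally, the expected loss of $e^J$ exceeds that of $h$ by at most $2^{1-J}n\le4\epsilon n+4D$, and $D\le\sqrt{Dn}$. ∎

*4) Total regret:*

**Theorem 2.** For $M\ge\log_2(2T)$,

$$R^*(T,C,M)=O\Big(\sqrt{DCT}+T\big(M/\log_2(2T)\big)^{-1/D}\Big).$$

The reduction does not use $C$.

*Proof.* Set $\epsilon=a(M/\log_2(2T))^{-1/D}$. If $\epsilon>1$, the bound is trivial. Otherwise, apply Lemma 1 with $\beta=1/2$ to the learners of Lemma 5. ∎

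Thus, for fixed $K$ and $\alpha$, polynomial complexity turns any base classifier into one whose dynamic regret has order $\sqrt{CT}$.

## V. A Matching Lower Bound for Classification

We hide a sparse set of positive instances in each segment. The base algorithm will ignore such a set until a call already correlates strongly with it. The difficulty is to maintain Assumption 1, with nearly the exact constant, on histories of any length and with any repetitions.

Let

$$a_0=\sup_{n\ge1}n^{\alpha-1}\Big(1+\sqrt n\,\big(3\ln(n+1)+\tfrac14\big)\Big),$$

which is finite because $\alpha<1/2$. Define

$$K_1=K-a_0,\qquad D_1=\kappa K_1^{1/\alpha},\qquad D_-=D_1-1-1/\alpha.$$

We assume $K\ge K_0(\alpha)$, where $K_0$ is large enough that $K_1\ge K/2$ and $D_-\ge1$. Then $D_-=(1-O(1/K))D$.

### A. A Learner That Knows Nothing About the Class

The *counter learner* $W_\theta$ is a form of gradient descent run separately on each instance. It keeps an integer $s_z$ for every instance $z$, initially zero. On $z$, it predicts $p=\operatorname{clip}((2s_z+1)\theta)$. If the label $y$ differs from $p$, it adds $2y-1$ to $s_z$.

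**Lemma 6.** After $n$ examples, the regret of $W_\theta$ against any binary function $h$ is at most $\theta n+\sum_z\Phi_{h(z)}(s_z)$.

*Proof.* If $p=y$, the regret of the step is nonpositive and the counter stays fixed. If $y=1$ and $p<1$, then $p\ge(2s_z+1)\theta$. If $y=0$ and $p>0$, then $p\le(2s_z+1)\theta$. In the last two cases, the regret of the step is at most the left side of (1). Summing over the steps gives the bound. ∎

### B. A Base Algorithm That Withholds Information

Let $P_1,\dots,P_C$ be disjoint finite sets, with indicator functions $h_1,\dots,h_C$. For each integer $N\ge1$, put

$$\theta_N=(1-\alpha)K_1N^{-\alpha},\qquad\tau_N=\alpha K_1N^{1-\alpha}.$$

The line $\theta_Nn+\tau_N$ is tangent to $K_1n^{1-\alpha}$ at $n=N$. In particular, $\tau_N$ is given by (2) with $K_1$ in place of $K$.

Run $W_{\theta_N}$ along a history, and evaluate $\Phi$ with slope $\theta_N$. We say that $(N,c)$ *opens* at the first time $n\le N$ at which

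$$\sum_z\Phi_{h_c(z)}(s_z)>\tau_N.\tag{4}$$

A history *opens $c$* if some pair $(N,c)$ opens along it. Since $\Phi_0\le0$, an instance of $P_c$ must have appeared by the opening time.

> **Algorithm 4: The Base Algorithm.**
>
> 1. Create an expert $(N,j)$ for every $N\ge1$ and $0\le j\le N$, with prior $\pi_{N,j}=1/(N(N+1)^2)$.
> 2. Expert $(N,0)$ always follows $W_{\theta_N}$.
> 3. For $j\ge1$, expert $(N,j)$ follows $h_c$ if the $j$-th instance of the history exists and lies in $P_c$, and $(N,c)$ has opened. Otherwise, it follows $W_{\theta_N}$.
> 4. At step $i$, predict the mean of the experts, with weights proportional to $\pi_{N,j}\exp(-\text{past loss}/\sqrt i)$.

Call this algorithm $A$. Let $A^{-c}$ be the same algorithm with $P_c$ replaced by the empty set. By construction,

$$A(\sigma)=A^{-c}(\sigma)\quad\text{whenever }\sigma\text{ does not open }c.\tag{5}$$

### C. Performance Analysis

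*1) Regret of the base algorithm:*

**Lemma 7.** Algorithm 4 satisfies Assumption 1 against $h_1,\dots,h_C$, and against the indicator of every set of at most $D_1$ instances.

*Proof.* We first recall the usual exponential weights argument [14]. Let $L_{e,i}$ be the loss of expert $e$ after $i$ steps, and put

$$G_i(\eta)=-\eta^{-1}\ln\sum_e\pi_e\exp(-\eta L_{e,i}).$$

The priors sum to one, so $G_i$ is nonincreasing in $\eta$ by the power mean inequality. With $\eta_i=1/\sqrt i$, Hoeffding's lemma bounds the loss at step $i$ by $G_i(\eta_i)-G_{i-1}(\eta_i)+\eta_i/8$. Summing, the regret against $e$ after $n$ steps is at most $\sqrt n(\ln(1/\pi_e)+1/4)$.

Fix a history of length $n$ and a comparator $h_c$. If $(n,c)$ never opens, Lemma 6 bounds the regret of expert $(n,0)$ by $\theta_nn+\tau_n=K_1n^{1-\alpha}$.

Otherwise, let $j$ be the position of the first instance from $P_c$. Expert $(n,j)$ has regret at most $\theta_nn+\tau_n$ before the opening step. That step adds at most one, and the expert follows $h_c$ afterwards.

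If $h$ indicates at most $D_1$ instances, Lemma 2 with $K_1$ gives $\sum_z\Phi_{h(z)}(s_z)\le\tau_n$. So expert $(n,0)$ again has regret at most $K_1n^{1-\alpha}$.

In every case, the regret of $A$ is at most

$$K_1n^{1-\alpha}+1+\sqrt n\big(3\ln(n+1)+\tfrac14\big)\le Kn^{1-\alpha}.\qquad∎$$

*2) Probability of an informative call:*

**Lemma 8.** There are constants $a_1,a_2>0$ with the following property. Fix a history of any length and a set $Z$ of at most $L$ instances. Let $P_c$ contain each element of $Z$ independently with probability $\rho$, where $0<\rho\le a_1\min\{1,KL^{-\alpha}\}$. Then the history opens $c$ with probability at most $(a_2\rho)^{D_1}$.

*Proof.* Fix $N$ and a prefix of length at most $N$. Write $\theta=\theta_N$ and $\tau=\tau_N$, and let $X$ be the sum in (4). The counters do not depend on $P_c$, so the summands are independent. If $\theta\ge1/2$, all of them are nonpositive. Hence, assume $\theta<1/2$.

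Put $\nu=1/\alpha-2>0$. By (2), $4\theta\tau=a_3D_1\theta^{-\nu}$ for a constant $a_3>0$. Let $m=\max\{1,a_3\theta^{-\nu}\}$. Lemma 2 and the bound $\Phi_1\le1/(4\theta)$ give

$$\Phi_1(s)\le\frac{\tau}{mD_1}\quad\text{for all integers }s.\tag{6}$$

Define

$$r=\max\{\theta,e\rho\},\qquad\Lambda=\ln(r/\rho)\ge1,\qquad\lambda=\Lambda mD_1/\tau.$$

Taking $a_1\le1/(2e)$ ensures $r\le1/2$.

We now bound $\mathbb Ee^{\lambda X}$. Instances outside $Z$, and those with $s_z\le0$, contribute factors at most one. For any other instance, write $s=s_z\ge1$ and $\zeta=\lambda\theta s(s+1)$. By (6), its factor is

$$e^{-\zeta}+\rho e^{\lambda\Phi_1(s)}(1-e^{-\lambda s})\le e^{-\zeta}+r\min\{1,\lambda s\}.$$

If $\zeta\ge1$, this is less than one. If $\zeta<1$, then $e^{-\zeta}\le1-\zeta/2$, so the factor is at most

$$1+\lambda\big(rs-\theta s(s+1)/2\big).\tag{7}$$

*Case $\theta\ge e\rho$.* Here $r=\theta$, so (7) is at most one. Markov's inequality and $m\Lambda\ge m+\Lambda-1$ give

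$$\Pr(X>\tau)\le e^{-m\Lambda D_1}\le\big(e\rho\,\theta^{-1}e^{-m}\big)^{D_1}.$$

*Case $\theta<e\rho$.* Here $r=e\rho$ and $\Lambda=1$. The expression (7) is at most $\exp(\lambda r^2/(2\theta))$. For small enough $a_1$,

$$Lr^{1/\alpha}\le(ea_1K)^{1/\alpha}\le(2ea_1)^{1/\alpha}D_1\le a_3D_1/4.$$

It follows that $Lr^2\le a_3D_1r^{-\nu}/4\le\theta\tau$. Therefore $\mathbb Ee^{\lambda X}\le e^{\lambda\tau/2}$, and $\Pr(X>\tau)\le e^{-mD_1/2}$.

In both cases,

$$\Pr(X>\tau)\le\big(e\rho\,\theta^{-1}e^{-m/2}\big)^{D_1}.$$

Since $m\ge a_3\theta^{-\nu}$, there is a constant $a_4$ with $e^{1-m/2}\le a_4\theta^{1+3/\alpha}$ for all $\theta<1/2$. Using $D_1\ge1$ and $\theta_N^{1/\alpha}\le D_1/N$, we get

$$\Pr(X>\tau)\le(a_4\rho)^{D_1}\theta^{3/\alpha}\le(a_4\rho)^{D_1}D_1^3N^{-3}.$$

For each $N$, at most $N$ prefixes matter. A union bound over these prefixes and all $N$ gives $2D_1^3(a_4\rho)^{D_1}\le(16a_4\rho)^{D_1}$. ∎

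*3) Regret of any reduction:*

**Theorem 3.** For $K\ge K_0(\alpha)$ and every $M\ge1$,

$$R^*(T,C,M)=\Omega\Big(\min\big\{T,\ KC^\alpha T^{1-\alpha},\ TM^{-1/D_-}\big\}\Big).$$

This holds already for classes of Littlestone dimension at most one.

*Proof.* Let $\epsilon=\min\{1,K(C/T)^\alpha,M^{-1/D_-}\}$ and $\rho=a_5\epsilon$, where $a_5\le a_1/2$ is chosen below. Split the horizon into $C$ segments of length at most $L=\lceil T/C\rceil$. Then $\rho$ satisfies the condition of Lemma 8.

Draw the instances $z_t$ uniformly from $[0,1]$ and the labels $y_t$ as fair bits, all independently. For each $t$ in segment $c$ with $y_t=1$, put $z_t$ in $P_c$ independently with probability $\rho$. The sets are almost surely disjoint.

Take $H=\{h_1,\dots,h_C\}$, and let $A$ be Algorithm 4, which is admissible by Lemma 7. One positive example identifies a member of $H$, so its Littlestone dimension is at most one. In segment $c$, the expected loss of $h_c$ is $(1-\rho)/2$ per round.

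Fix $c$. Consider a *shadow run* of the reduction with the same outcomes and coins, but with its calls answered by $A^{-c}$. At a time $t$ in segment $c$, the shadow prediction is independent of $y_t$. Its expected loss is therefore $1/2$.

Before segment $c$, the shadow run is independent of that segment's instances. Almost surely, its calls contain none of them and cannot open $c$. During the segment, it makes at most $ML$ calls.

Condition on the outcomes, the coins and all sets other than $P_c$. The shadow calls are then fixed, while $P_c$ has the distribution in Lemma 8. By (5) and induction over the calls, the two runs agree through segment $c$ unless one of these calls opens $c$. Thus, they differ with probability at most $ML(a_2\rho)^{D_1}$.

We have $M\le\epsilon^{-D_-}$ and $L\le2(K/\epsilon)^{1/\alpha}$. By the definition of $D_-$, the powers of $\epsilon$ cancel in the following ratio:

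$$\frac{ML(a_2\rho)^{D_1}}{\rho}\le2a_2K^{1/\alpha}(a_2a_5)^{D_1-1}\le2^{1+1/\alpha}a_2(2a_2a_5)^{D_1-1}.$$

The last step uses $K^{1/\alpha}\le2^{1/\alpha}D_1$ and $D_1\le2^{D_1-1}$, which holds because $D_1\ge2$. A small enough $a_5$, depending only on $\alpha$, makes the ratio at most $1/4$.

The real run therefore has expected loss at least $1/2-\rho/4$ in every round. Its expected dynamic regret is at least $\rho T/4$. Some fixed realization of the sets and outcomes attains this value. ∎

*4) Regret with unlimited calls:*

**Lemma 9.** For $K\ge K_0(\alpha)$ and every $M$, we have $R^*(T,C,M)=\Omega(\min\{T,\sqrt{DCT}\})$.

*Proof.* Let $k=\min\{\lfloor D_1\rfloor,\lfloor T/C\rfloor\}$, and let $H$ consist of the indicators of all subsets of $k$ fixed instances. By Lemma 7, Algorithm 4 with empty sets $P_c$ is admissible.

In each of $C$ segments, show each instance $\ell=\lfloor T/(Ck)\rfloor\ge T/(2Ck)$ times. Append any remaining rounds to the last segment. Use independent fair labels throughout, so every learner has expected loss $1/2$ per round.

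The comparator takes the majority label in each group of $\ell$ repetitions. A sum of $\ell$ fair signs has expected absolute value at least $\sqrt{\ell/2}$, by Khintchine's inequality [14]. The expected regret is thus at least $Ck\sqrt{\ell/8}\ge\sqrt{kCT}/4$. Since $D_1\ge2^{-1/\alpha}D$, the claim follows. ∎

*5) The complete trade-off:*

**Theorem 4.** Let $0<\alpha<1/2$, $K\ge K_0(\alpha)$ and $M\ge\log_2(2T)$. Define

$$V(x)=\min\Big\{T,\ \sqrt{DCT}+\min\{KC^\alpha T^{1-\alpha},\,Tx\}\Big\}.$$

Then, with $D_-=(1-O(1/K))D$,

$$\Omega\Big(V\big(M^{-1/D_-}\big)\Big)\le R^*(T,C,M)\le O\Big(V\big((M/\log_2(2T))^{-1/D}\big)\Big).$$

*Proof.* For the lower bound, take the larger of Theorem 3 and Lemma 9. For the upper bound, take the smallest of the trivial bound $T$, Lemma 1 applied directly to $A$, and Theorem 2. ∎

**Corollary 1.** Let $K\ge K_0(\alpha)$.

1. If $1\le M\le\big((T/C)^\alpha/K\big)^{D_-}$, no reduction improves on the bound of the recursive experts by more than a factor depending on $\alpha$.
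2. Fix $K$ and $\beta\in(\alpha,1/2]$, and let $T/C\to\infty$. Up to constant factors, regret $C^\beta T^{1-\beta}$ requires $(T/C)^{\beta D_-}$ calls per round, and $(T/C)^{\beta D}\log_2(2T)$ calls suffice.

*Proof.* In the first case, $KC^\alpha T^{1-\alpha}$ is the smallest term in Theorem 3. In the second, the first two terms of Theorem 3 exceed the target by unbounded factors. So $M^{-1/D_-}$ must be at most a constant times $(C/T)^\beta$. Theorem 2 gives sufficiency. ∎

## VI. Conclusion

We have determined how far the rate of the recursive experts can be improved through calls to the base algorithm. For general losses, it cannot be improved beyond constants. For classification, it remains optimal from logarithmic complexity up to roughly $(T/C)^{\alpha D}$ calls per round. Beyond that point, the regret falls roughly as $TM^{-1/D}$ until it reaches $\sqrt{DCT}$.

Two questions remain. Our exponents $D_-$ and $D$ agree only to leading order in $K$, so the exact exponent for a fixed $K$ is open. Also, the base classifier of Section V uses beliefs outside the comparator class. We do not know whether improvement is cheaper when the base classifier must output mixtures of comparators.

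## References

[1] K. Gokcesu and H. Gokcesu, "Recursive experts: An efficient optimal mixture of learning systems in dynamic environments," arXiv preprint, Sep. 2020.

[2] S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster, "Online convex optimisation: The optimal switching regret for all segmentations simultaneously," arXiv:2405.20824, 2024.

[3] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, 2012.

[4] Z. Lu and E. Hazan, "On the computational efficiency of adaptive and dynamic regret minimization," arXiv:2207.00646, 2022.

[5] N. Brukhim, X. Chen, E. Hazan, and S. Moran, "Online agnostic boosting via regret minimization," in *NeurIPS*, 2020.

[6] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[7] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *COLT*, 2009.

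[8] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," in *STOC*, 2021.

[9] E. Hazan and T. Koren, "The computational power of optimization in online learning," in *STOC*, 2016.

[10] I. Attias, S. Hanneke, and A. Ramaswami, "Regret-oracle complexity tradeoffs in agnostic online learning," arXiv:2605.07155, 2026.

[11] A. Sayedi, M. Zadimoghaddam, and A. Blum, "Trading off mistakes and don't-know predictions," in *NIPS*, 2010.

[12] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," in *COLT*, 2015.

[13] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] E. Hazan, *Introduction to Online Convex Optimization*, arXiv:1909.05207.
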